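# Sharp Bounds on Simpson's Paradox for Treatment Dominance Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The probability that one of $K$ treatments dominates the others can be computed among patients who share all their covariates, or among patients who share only a score. We find the exact range of the second quantity given the first. If the first is at least $\theta$ for every patient, then the second is at least $\theta\{K^{1/(K-1)}+\log(1/\theta)/(K-1)\}^{-(K-1)}$, and this cannot be improved. We also obtain the sharp upper bound, and the range for an arbitrary distribution of the patient level probabilities. In particular, two treatments that are tied in every stratum of a randomized trial can have pooled win odds arbitrarily close to $3+2\log 2$, but no larger.

**Key Words:** Collapsibility; Mann–Whitney parameter; Personalized treatments; Simpson's paradox

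## 1. Introduction

Personalized treatment rules often replace a long list of patient characteristics by a score. Siriwardhana, Zhao, Datta and Kulasekera (hereafter SZDK) use such a score to choose among $K$ treatments. They consider $K$ independent patients with a common score, one on each treatment, and recommend the treatment most likely to give the largest response. Their Lemma 1 shows that, in Single Index Models with a common error distribution, this is the treatment with the largest regression function. The patients being compared have the same score but different covariates. This would be harmless for means, because the mean given a score is an average of the means given the covariates. Dominance probabilities do not average in this way.

For two treatments the dominance probability is the Mann–Whitney parameter, whose anomalies are well documented. Hand (1992) shows that a comparison of independent patients can favor the treatment that is worse for most individuals. Fay et al. (2018) study this paradox and bound the counterfactual probability of benefit from the marginal distributions. Kawakami and Tian (2025) give counterfactual bounds for several treatments. Closer to our problem, Thangavelu and Brunner (2007) use nontransitive dice to show that stratified and pooled comparisons can disagree. In the version given by Brunner (2020, Section 4), the parameter is $0.57$ in each of three strata and $0.5$ after pooling. Even and Josse (2025) propose the covariate specific parameter as a causal estimand and show by example that its average and the pooled parameter can lie on opposite sides of $1/2$. Lee et al. (2026) illustrate noncollapsibility of win statistics in cluster randomized trials. To our knowledge, the largest possible discrepancy has not been determined, even for two treatments.

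We ask what the dominance probabilities of the individual patients imply about the dominance probability at their score. For two treatments and a patient level probability identically equal to $\theta\in(0,1)$, the closure of the set of possible values is

$$
\left[\frac{\theta}{2-\log\theta},\;\; 1-\frac{1-\theta}{2-\log(1-\theta)}\right]. \tag{1}
$$

We obtain the corresponding interval for every $K$ and every distribution of the patient level probabilities. For $K\ge3$ the two endpoints are no longer mirror images. The results give exact thresholds for treatment selection. They also show that no patient level advantage short of certainty prevents a treatment from being ranked last at the score.

Section 2 defines the two probabilities and states the results. Section 3 gives numerical values and an example, and Section 4 is a discussion. Complete proofs are in the Appendix.

## 2. Treatment Dominance at Two Levels

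Let $K\ge2$ and $m=K-1$. Let $F_k(y\mid x)$ be the distribution function of the response to treatment $k$ at covariate value $x$, where larger responses are better. Fix a score function $U$ and a value $u$. Throughout, $X$ has the conditional distribution $Q$ of the covariates given $U=u$. This distribution is the same in all arms, as under randomization. Put $\bar F_k(y)=E\,F_k(y\mid X)$. The dominance probability of SZDK is

$$
p_i(u)=\int\prod_{k\ne i}\bar F_k(y)\,d\bar F_i(y). \tag{2}
$$

Matching the patients on all covariates would instead give

$$
\theta_i(x)=\int\prod_{k\ne i}F_k(y\mid x)\,F_i(dy\mid x). \tag{3}
$$

Neither quantity involves the joint distribution of one patient's counterfactual responses. When the score is constant, (2) is the unadjusted comparison of the arms of a trial. We call $(Q,F_1,\dots,F_K)$ a *model* and impose one condition throughout.

**Assumption 1.** Each $F_k(\cdot\mid x)$ is continuous.

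**Remark 1.** The inequalities below also hold for integer valued responses with ties broken at random. To see this, add an independent $U(0,1)$ variable to each response. For $K=2$ this counts a tie as half a win.

A simple type of patient governs the problem. Suppose treatment $i$ gives a response just above a level $T$ with probability $a$, and a very poor response otherwise. Suppose each competitor $k$ gives a response just below $T$ with probability $b_k$, and an excellent response otherwise. Then $\theta_i=a\prod_{k\ne i}b_k$. Treatment $i$ wins narrowly and loses heavily, so many of its wins disappear when patients with different levels are compared.

### 2.1 Theoretical Properties

The first result replaces an arbitrary patient by a mixture of these simple types. Every type in the mixture has exactly the original dominance probability, and the replacement can only harm the treatment of interest, here labelled $0$.

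**Lemma 1.** *Let $G_0,\dots,G_l$ be continuous distribution functions, $l\ge1$, and let $\eta=\int G_1\cdots G_l\,dG_0$. There is a random vector $(T,a,b_1,\dots,b_l)$ in $\mathbb R\times[0,1]^{l+1}$ with $ab_1\cdots b_l=\eta$ such that*

$$
E[af(T)]\le\int f\,dG_0,\qquad E[b_kI(T\le y)]\le G_k(y) \tag{4}
$$

*for every measurable $f\ge0$, every $y$ and $k=1,\dots,l$.*

Let $\phi$ be continuous and strictly increasing on $[0,1]$ with $\phi(0)=0$, and let $\Phi(z)=\int_0^z\phi$. For a random pair $(a,b)$ in $[0,1]^2$, define

$$
J_\phi(a,b)=\int_0^\infty\Phi\big(E[b\,I(a>\rho b)]\big)\,d\rho .
$$

This is a convex functional of the distribution of $(a,b)$. We need the two choices

$$
\chi(z)=z^m,\qquad \psi(z)=1-(1-z/m)^m .
$$

**Theorem 1.** *Let $\nu$ be a distribution on $[0,1]$. Over all models with $\theta_i(X)\sim\nu$, the values of $p_i(u)$ form an interval whose endpoints are*

$$
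L_K[\nu]=\inf\{J_\chi(a,b):ab^m\sim\nu\},\qquad
R_K[\nu]=1-\inf\{J_\psi(a,b):1-ab\sim\nu\}.
$$

Thus, for any number of treatments and covariates, the range is given by two convex problems for distributions on the unit square. We solve both when $\nu$ is a point mass. For $0<\theta\le1$ let

$$
L_K(\theta)=\frac{\theta}{\left\{K^{1/m}+\frac1m\log\frac1\theta\right\}^{m}}. \tag{5}
$$

For $0\le\theta<1$ let

$$
R_K(\theta)=1-(1-\theta)\int_0^1\psi(z)w(z)^2dz,\qquad
w(z)=\operatorname{med}\Big\{1,\frac{c}{2\psi(z)},\frac1{1-\theta}\Big\}\,I(\psi(z)<c). \tag{6}
$$

Here med is the middle of three numbers, and $c$ is the unique number in $(0,\psi(1)]$ for which $\int_0^1w=1$.

**Theorem 2.**

*(i) If $\theta_i(X)\ge\theta$ almost surely, then $p_i(u)\ge L_K(\theta)$.*

*(ii) If $\theta_i(X)\le\theta$ almost surely, then $p_i(u)\le R_K(\theta)$.*

*Each bound is approached by models in which $\theta_i(x)=\theta$ for all $x$.*

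For $K=2$ we have $R_2(\theta)=1-L_2(1-\theta)$, which gives (1). Since $L_2(1/2)=1/(4+2\log2)$, the supremum of the win odds $p_1(u)/p_2(u)$ for two treatments that are tied at every $x$ is $3+2\log2\approx4.39$.

**Remark 2.** A benchmark is the elementary bound $p_i(u)\ge\{E\theta_i(X)\}^K/K$, for which we claim no novelty. Give each of the $K$ sampled patients conditionally independent responses to all treatments. With probability $\{E\theta_i(X)\}^K$ they all do best on treatment $i$. Given this, the patient assigned to $i$ has the largest response to $i$ with probability $1/K$, and then wins. Under the hypothesis of Theorem 2(i) this yields $\theta^K/K$, which is exponentially small in $K$ for $\theta<1$. In contrast, (5) gives

$$
\theta^2/K\le L_K(\theta)\le\theta/K,\qquad \lim_{K\to\infty}KL_K(\theta)=\theta^2 .
$$

We next turn to selection. Say that treatment $i$ is *preferred* at $x$ if $\theta_i(x)>\theta_k(x)$ for all $k\ne i$.

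**Corollary 1.**

*(i) If $i$ is preferred at every $x$, then $p_i(u)\ge L_K(1/K)$. This constant is best possible, and it is asymptotic to $K^{-3}$.*

*(ii) For every $\theta\in(1/K,1)$ there is a model in which $i$ is preferred at every $x$ and $\theta_i(x)\equiv\theta$, but $p_i(u)<p_k(u)$ for all $k\ne i$.*

*(iii) If $p_i(u)>R_K(1/2)$, then $i$ is preferred for a positive fraction of the patients with score $u$. No smaller threshold has this property.*

*(iv) If $\theta_i(x)\equiv0$, the supremum of $p_i(u)$ is $\int_0^1(1-z/m)^m dz$. This equals $7/12$ for $K=3$ and increases to $1-1/e$.*

By (iv), when $K\ge3$ the largest $p_i(u)$ can belong to a treatment that never wins among patients with identical covariates.

For two treatments more can be said. The problem for general $\nu$ becomes a penalized least squares problem in one variable, and the number of strata has an explicit effect.

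**Theorem 3.** *Let $K=2$.*

*(i) Put $M(r)=\int\sqrt\theta\,I(\theta\ge e^{-2r})\,\nu(d\theta)$ for $r\ge0$. Then*

$$
L_2[\nu]=\frac12\inf_V\int_0^\infty\Big\{V'(r)^2+\big(M(r)-V(r)\big)_+^2\Big\}dr, \tag{7}
$$

*where $V$ ranges over locally absolutely continuous functions with $V(0)=0$. Also $R_2[\nu]=1-L_2[\nu']$, where $\nu'$ is the image of $\nu$ under $\theta\mapsto1-\theta$.*

*(ii) Suppose $X$ takes $n$ values, with probabilities $q_1,\dots,q_n$, and $\theta_1(X)\ge\theta>0$. Then*

$$
p_1(u)\ \ge\ L_2(\theta)+\frac\theta2\sum_{s=1}^nq_s^2\ \ge\ L_2(\theta)+\frac{\theta}{2n}. \tag{8}
$$

*For $n$ equally likely values and $\theta_1\equiv\theta$, the infimum of $p_1(u)$ exceeds the right side by at most $\theta\log(1/\theta)/(4n^2)$.*

**Remark 3.** The extremes can be approached within correctly specified mean Single Index Models, using the score of SZDK. That score records which regression function $g_k(\beta_k'x)$ is largest and by how much. Fix any links and index vectors. Take one of the nearly extremal models constructed in the Appendix, whose responses are bounded, and denote its covariate by $Z$ and its conditional means by $\mu_k(Z)$. Append $Z$ to the original covariates $x$, independently of them and with zero index coefficients. Under treatment $k$, draw the response from $F_k(\cdot\mid Z)$ with probability $1-\gamma$. Otherwise draw it from a normal distribution with variance one and mean $\{g_k(\beta_k'x)-(1-\gamma)\mu_k(Z)\}/\gamma$. The regression functions are then the prescribed ones. At every score, (2) and (3) differ from their values in the chosen model by at most $K\gamma$. Hence the agreement between the two levels in SZDK depends on their assumption about the errors.

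## 3. Numerical Studies

Table 1 evaluates the bounds. To compute (6), put $\eta=1-\theta$ and let $z_1,z_2,z_3$ be the points at which $\psi$ equals $c\eta/2$, $c/2$ and $c$. The equation for $c$ is then

$$
\frac{z_1}{\eta}+\frac c2\int_{z_1}^{z_2}\frac{dz}{\psi(z)}+z_3-z_2=1 .
$$

| $K$ | Elementary bound at $\theta=1/K$ | $L_K(1/K)$ | $L_K(0.9)$ | $R_K(0)$ | $R_K(1/2)$ |
|---|---|---|---|---|---|
| 2 | 0.125 | 0.186 | 0.427 | 0.500 | 0.814 |
| 3 | 0.012 | 0.064 | 0.283 | 0.583 | 0.834 |
| 4 | 0.00098 | 0.029 | 0.211 | 0.602 | 0.839 |
| 5 | 0.000064 | 0.015 | 0.168 | 0.610 | 0.842 |

Table 1: Sharp bounds on $p_i(u)$, with the bound of Remark 2 for comparison.

Consider four arms, as in the HIV trial analyzed by SZDK. A treatment with dominance probability $0.9$ for every patient can have a value near $0.21$ at their score. A value of $0.83$ at the score does not guarantee that the treatment is preferred for anyone.

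A single binary covariate can already reverse a clear preference. In Table 2, treatment 1 wins with probability $0.7$ in each of two equally likely strata. After pooling, it wins with probability $(0.7+0.7+0.49+0)/4=0.4725$. The lower bound (8) is $0.4720$, so this example is almost the worst possible with two strata.

| Stratum | Response to treatment 1 | Response to treatment 2 |
|---|---|---|
| A | 3 | 2 with probability 0.7, otherwise 6 |
| B | 5 with probability 0.7, otherwise 1 | 4 |

Table 2: A reversal with two strata.

## 4. Discussion

We have determined how far conditioning on a score can move the dominance probability of a treatment. The discrepancy is a property of the population and involves no confounding, so neither randomization nor a larger sample removes it. A reversal is excluded when one treatment is stochastically largest at every covariate value, since stochastic order survives averaging (compare Cox and Wermuth, 2003). This is the situation within each score level under the assumptions of SZDK. A large patient level dominance probability gives no such protection.

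Our bounds describe worst cases, in which the shape of the response distribution varies with the covariates. They do not say how large the discrepancy usually is in a trial. For $K\ge3$ they give the range of each $p_i(u)$ from the distribution of $\theta_i(X)$ alone. We have not determined the joint range of $(p_1(u),\dots,p_K(u))$ given the joint distribution of all $K$ patient level probabilities.

## Bibliography

Brunner, E. (2020). Success-odds: an improved win-ratio. arXiv:2002.09273.

Cox, D. R. and Wermuth, N. (2003). A general condition for avoiding effect reversal after marginalization. *Journal of the Royal Statistical Society B* 65, 937–941.

Even, M. and Josse, J. (2025). Rethinking the win ratio: a causal framework for hierarchical outcome analysis. arXiv:2501.16933.

Fay, M. P., Brittain, E. H., Shih, J. H., Follmann, D. A. and Gabriel, E. E. (2018). Causal estimands and confidence intervals associated with Wilcoxon–Mann–Whitney tests in randomized experiments. *Statistics in Medicine* 37, 2923–2937.

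Grenander, U. (1950). Stochastic processes and statistical inference. *Arkiv för Matematik* 1, 195–277.

Hand, D. J. (1992). On comparing two treatments. *The American Statistician* 46, 190–192.

Kawakami, Y. and Tian, J. (2025). Potential outcome rankings for counterfactual decision making. arXiv:2511.10776.

Lee, K. M., Fang, X., Li, F. and Harhay, M. O. (2026). Who's winning? Clarifying estimands based on win statistics in cluster randomized trials. arXiv:2602.11403.

Siriwardhana, C., Zhao, M., Datta, S. and Kulasekera, K. B. Personalized plans with multiple treatments. Manuscript, University of Louisville.

Smith, W. E. (1956). Various optimizers for single-stage production. *Naval Research Logistics Quarterly* 3, 59–66.

Thangavelu, K. and Brunner, E. (2007). Wilcoxon–Mann–Whitney test for stratified samples and Efron's paradox dice. *Journal of Statistical Planning and Inference* 137, 720–737.

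Usiskin, Z. (1964). Max-min probabilities in the voting paradox. *Annals of Mathematical Statistics* 35, 857–862.

## Appendix

Three ingredients below have classical antecedents. Two point distributions with narrow wins and heavy losses are familiar from nontransitive dice (Usiskin, 1964). Lemma 2 is a continuous form of the ratio rule of Smith (1956). The measure $\sigma$ in the last proof gives the optimal weights for estimating the mean of an Ornstein–Uhlenbeck process (Grenander, 1950).

**Proof of Lemma 1.** If $\eta=0$, take all the variables equal to zero. Otherwise let $H=G_1\cdots G_l$. Since $\int H\,dG_0=\eta$, we have $H(y)\ge\eta$ for some $y$. Since $H$ is continuous and $H(-\infty)=0$, there is a smallest $y^*$ with $H(y^*)=\eta$. Let $T$ have distribution $H(t)\,dG_0(t)/\eta$, and put

$$
b_k=G_k(T\vee y^*),\qquad a=\frac{\eta}{H(T\vee y^*)} .
$$

These numbers lie in $[0,1]$, and $ab_1\cdots b_l=\eta$. Also

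$$
E[af(T)]=\int f(t)\frac{H(t)}{H(t\vee y^*)}\,dG_0(t)\le\int f\,dG_0 .
$$

If $y\ge y^*$, then $b_k\le G_k(y)$ on $\{T\le y\}$, which gives the second inequality in (4). If $y<y^*$, then

$$
E[b_kI(T\le y)]=G_k(y^*)P(T\le y)\le G_k(y^*)\frac{H(y)}{H(y^*)}
=G_k(y)\prod_{\substack{1\le j\le l\\ j\ne k}}\frac{G_j(y)}{G_j(y^*)}\le G_k(y).\qquad\square
$$

The next lemma finds the least favorable arrangement of the levels $T$.

**Lemma 2.** *Let $(T,a,b)$ be a random vector in $\mathbb R\times[0,1]^2$ and let $B(t)=E[bI(T\le t)]$. Then*

$$
E[a\,\phi(B(T))]\ge J_\phi(a,b).
$$

*For every pair $(a,b)$, equality holds for some $T$ that is uniform on $(0,1)$, defined on an extension of the probability space.*

**Proof.** For $\rho>0$ let $B_\rho(t)=E[bI(a>\rho b)I(T\le t)]$, so that $B_\rho\le B$. Since $\int_0^\infty bI(a>\rho b)\,d\rho=aI(b>0)$,

$$
E[a\phi(B(T))]\ \ge\int_0^\infty\!\!\int\phi(B)\,dB_\rho\,d\rho\ \ge\int_0^\infty\!\!\int\phi(B_\rho)\,dB_\rho\,d\rho\ \ge\int_0^\infty\Phi(B_\rho(\infty))\,d\rho. \tag{9}
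$$

The last step uses the quantile substitution and $B_\rho(B_\rho^{-1}(v))\ge v$. It is an equality when every $B_\rho$ is continuous. The right side of (9) is $J_\phi(a,b)$.

Set $b/a=\infty$ when $a=0$. The randomized probability integral transform gives a uniform $T$ such that $b/a$ is almost surely a nondecreasing function of $T$. Then every $B_\rho$ is continuous. Up to null sets, $\{a>\rho b\}$ is an initial segment in $T$, so $B(T)=B_\rho(T)$ on that event. Likewise $\{a>0,b=0\}$ is an initial segment, on which $B(T)=0$. All three inequalities in (9) are therefore equalities. $\square$

**Proof of Theorem 1.**

*Lower bound.* Given $X=x$, apply Lemma 1 with $l=m$, $G_0=F_i(\cdot\mid x)$ and the other $F_k(\cdot\mid x)$ as the remaining functions. The construction is measurable in $x$. Put $b=(\prod_{k\ne i}b_k)^{1/m}$, so that $ab^m=\theta_i(X)\sim\nu$. By Hölder's inequality and (4),

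$$
B(y)^m\le\prod_{k\ne i}E[b_kI(T\le y)]\le\prod_{k\ne i}\bar F_k(y).
$$

The first inequality in (4) and Lemma 2 now give

$$
p_i(u)\ge\int B^m\,d\bar F_i\ge E[aB(T)^m]\ge J_\chi(a,b)\ge L_K[\nu].
$$

*Upper bound.* Given $X=x$, apply Lemma 1 with $l=1$, $G_0=\prod_{k\ne i}F_k(\cdot\mid x)$ and $G_1=F_i(\cdot\mid x)$. By continuity, $\eta=1-\theta_i(x)$. Call the resulting vector $(T',a',b')$ and put $(T,a,b)=(-T',b',a')$. Then $1-ab\sim\nu$. By (4) and the union bound,

$$
B(-y)=E[a'I(T'\ge y)]\le E\Big[1-\prod_{k\ne i}F_k(y\mid X)\Big]\le\sum_{k\ne i}\{1-\bar F_k(y)\}.
$$

The arithmetic–geometric mean inequality gives $1-\prod_{k\ne i}\bar F_k(y)\ge\psi(B(-y))$. The second inequality in (4) implies $E[b'f(T')]\le\int f\,d\bar F_i$ for every nonincreasing $f\ge0$. Hence

$$
1-p_i(u)\ge\int\psi(B(-y))\,d\bar F_i(y)\ge E[a\psi(B(T))]\ge J_\psi(a,b)\ge1-R_K[\nu].
$$

*Sharpness of the lower bound.* Take any $(a,b)$ with $ab^m\sim\nu$, the uniform $T$ of Lemma 2, and $0<\varepsilon<1$. Let $X=(T,a,b)$, and define the responses as follows.

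- Under treatment $i$, the response is uniform on $(T,T+\varepsilon)$ with probability $a$, and uniform on $(-4,-3)$ otherwise.
- Under each other treatment, it is uniform on $(T-\varepsilon,T)$ with probability $b$, and uniform on $(3,4)$ otherwise.

Call this the *lower model*. In it $\theta_i(X)=ab^m$. Independent copies of $T$ are almost surely distinct, so as $\varepsilon\to0$ we have $p_i(u)\to E[aB(T)^m]=J_\chi(a,b)$.

*Sharpness of the upper bound.* Take $(a,b)$ with $1-ab\sim\nu$ and the uniform $T$ of Lemma 2. Let $D$ be independent of these and uniform on the $m$ competitors. Let $X=(T,a,b,D)$.

- Under treatment $i$, the response is uniform on $(-T-\varepsilon,-T)$ with probability $a$, and uniform on $(3,4)$ otherwise.
- Under $k\ne i$, it is uniform on $(-T,-T+\varepsilon)$ with probability $bI(D=k)$, and uniform on $(-4,-3)$ otherwise.

Call this the *upper model*. In it $\theta_i(X)=1-ab$ and $\theta_D(X)=ab$. In the limit $\varepsilon\to0$, a response at $-t$, $0<t<1$, is exceeded by each pooled competitor independently with probability $B(t)/m$. Thus $1-p_i(u)\to E[a\psi(B(T))]=J_\psi(a,b)$.

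*Intermediate values.* Mix two models having the same $\nu$, with weights $\alpha$ and $1-\alpha$, and include the label of the model among the covariates. The mixture has the same $\nu$, and its $p_i(u)$ is a polynomial in $\alpha$. The attainable values therefore form an interval. $\square$

Both parts of Theorem 2 follow from one calculation.

**Lemma 3.** *Let $l\ge1$ and $0<\eta\le1$. For $0<c\le\phi(1)$ put*

$$
w_c(z)=\operatorname{med}\Big\{1,\Big(\frac{c}{(l+1)\phi(z)}\Big)^{1/l},\eta^{-1/l}\Big\}\,I(\phi(z)<c),
$$

*with $c/0=\infty$. There is a unique such $c$ with $\int_0^1w_c=1$. For this $c$,*

$$
\min\{J_\phi(a,b):ab^l\ge\eta\ \text{a.s.}\}=\eta\int_0^1\phi\,w_c^{\,l+1},
$$

*and the minimum is attained by a pair with $ab^l=\eta$.*

**Proof.** The integral of $w_c$ is continuous and strictly increasing in $c$. It tends to $0$ as $c\to0$ and is at least $1$ at $c=\phi(1)$. This proves the first assertion. Write $w=w_c$ for this $c$, and define

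$$
\pi(z)=\max\big\{cv-\phi(z)v^{l+1}:\ v\in\{0\}\cup[1,\eta^{-1/l}]\big\}\ \ge0 .
$$

The maximum is attained at $v=w(z)$. Indeed, if $\phi(z)\ge c$, no $v\ge1$ gives a positive value. If $\phi(z)<c$, the value at $v=1$ is positive, and by concavity the maximizer is the stationary point truncated to $[1,\eta^{-1/l}]$. Consequently

$$
\int_0^1\pi=c-\int_0^1\phi\,w^{l+1}.
$$

Suppose $ab^l\ge\eta$. Then $v=1/b$ lies in $[1,\eta^{-1/l}]$ and $a\ge\eta v^l$. For every $z$,

$$
a\phi(z)\ge\eta\,\phi(z)v^l\ge\eta\{c-b\,\pi(z)\}.
$$

Take the uniform $T$ of Lemma 2, put $z=B(T)$ and take expectations. Since $B$ is continuous, $E[b\pi(B(T))]=\int_0^{Eb}\pi\le\int_0^1\pi$. Therefore $J_\phi(a,b)\ge\eta\int_0^1\phi w^{l+1}$.

Conversely, let $T$ have density $w$, and put $b=1/w(T)$ and $a=\eta w(T)^l$. Then $(a,b)\in[0,1]^2$ and $ab^l=\eta$. Also $B(t)=t$ on the interval where $w>0$. By Lemma 2, $J_\phi(a,b)\le E[a\phi(T)]=\eta\int_0^1\phi w^{l+1}$. $\square$

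**Proof of Theorem 2.** Part (ii) and its sharpness follow from Theorem 1 and Lemma 3 with $\phi=\psi$, $l=1$ and $\eta=1-\theta$.

For part (i) and its sharpness, take $\phi=\chi$, $l=m$ and $\eta=\theta$. Write $c=K\tau^m$ and $\lambda=m^{-1}\log(1/\theta)$. Then

$$
w(z)=\begin{cases}e^{\lambda},&0\le z\le\tau e^{-\lambda},\\ \tau/z,&\tau e^{-\lambda}\le z\le\tau,\\ 1,&\tau\le z<K^{1/m}\tau,\end{cases}
$$

and $w=0$ elsewhere. The condition $\int w=1$ reads $\tau(K^{1/m}+\lambda)=1$. Integrating over the three pieces gives

$$
\int_0^1z^mw^K\,dz=\frac{\tau^K}{K}+\lambda\tau^K+\frac{(K^{K/m}-1)\tau^K}{K}=\tau^K(\lambda+K^{1/m})=\tau^m .
$$

The minimum in Lemma 3 is thus $\theta\tau^m=L_K(\theta)$. $\square$

**Proof of Corollary 1.** A preferred treatment has $\theta_i(x)>1/K$, which gives the bound in (i). In the lower model with $ab^m=\theta$ the competitors are exchangeable. Hence $\theta_k\equiv(1-\theta)/m$ and $p_k(u)=\{1-p_i(u)\}/m$ for $k\ne i$. If $\theta>1/K$, treatment $i$ is preferred everywhere, while $p_i(u)$ can be arbitrarily close to $L_K(\theta)$. Letting $\theta\downarrow1/K$ proves sharpness in (i). Expanding the logarithm of (5) gives $\log\{K^3L_K(1/K)\}=O(K^{-1}\log^2K)$. Since $L_K(\theta)<1/K$ for $\theta<1$, the same models prove (ii).

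If $i$ is not preferred at $x$, then $\theta_i(x)\le1/2$. Theorem 2(ii) therefore gives the first assertion of (iii). In the upper model with $ab=1/2$ we have $\theta_i=\theta_D=1/2$, so $i$ is nowhere preferred, while $p_i(u)$ can be arbitrarily close to $R_K(1/2)$.

For (iv), put $\theta=0$ in (6). Then $c=\psi(1)$ and $w=1$ on $[0,1)$, so $R_K(0)=\int_0^1(1-z/m)^mdz$. The integrand increases with $m$ to $e^{-z}$. $\square$

**Proof of Theorem 3.** Here $\chi(z)=\psi(z)=z$, which gives the formula for $R_2[\nu]$. Let $(a',b')$ be an independent copy of $(a,b)$. Expanding the square in the definition of $J_\chi$ gives

$$
J_\chi(a,b)=\tfrac12E\min(ab',a'b). \tag{10}
$$

When $\theta=ab>0$, write $a=\sqrt\theta e^{-z}$ and $b=\sqrt\theta e^{z}$. The constraints $a,b\le1$ become $|z|\le\frac12\log(1/\theta)$. The minimum in (10) equals $\sqrt{\theta\theta'}e^{-|z-z'|}$ if $\theta\theta'>0$, and is zero otherwise. Let $\mu(C)=E[\sqrt\theta\,I(\theta>0,\,z\in C)]$. Then

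$$
J_\chi(a,b)=\tfrac12\mathcal E(\mu),\qquad
\mathcal E(\mu)=\iint e^{-|z-z'|}\,d\mu(z)\,d\mu(z')=\frac1{\pi}\int\frac{|\hat\mu(\xi)|^2}{1+\xi^2}\,d\xi. \tag{11}
$$

*Part (i).* If $M(\infty)=0$, both sides of (7) vanish, so assume $M(\infty)>0$. Suppose $ab\sim\nu$, and put $N(r)=\mu[-r,r]$. Then

$$
N\ge M,\qquad N(\infty)=M(\infty). \tag{12}
$$

Conversely, every symmetric $\mu$ satisfying (12) arises from such a pair. Indeed, under the distribution $\sqrt\theta\,\nu(d\theta)/M(\infty)$, the variable $\frac12\log(1/\theta)$ has distribution function $M/M(\infty)$. Quantile coupling gives $|z|\le\frac12\log(1/\theta)$ with distribution function $N/M(\infty)$. Attach an independent random sign, use the resulting conditional distribution of $z$ given $\theta$ under $\nu$, and put $a=b=0$ when $\theta=0$.

By (11), $\mathcal E$ is convex, so symmetrizing $\mu$ does not increase it. Thus $2L_2[\nu]$ is the infimum of $\mathcal E(\mu)$ over symmetric measures satisfying (12).

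We claim that every finite symmetric measure $\mu$ satisfies

$$
\mathcal E(\mu)=\min_{V(0)=0}\int_0^\infty\{V'^2+(N-V)^2\}\,dr. \tag{13}
$$

Let $f(z)=\int e^{-|z-z'|}d\mu(z')$. This is an even function in the Sobolev space $H^1(\mathbb R)$, and $f-f''=2\mu$ in the sense of distributions. Hence $\mathcal E(\mu)=\int f\,d\mu=\int_0^\infty(f^2+f'^2)$. Put $V_0(r)=\int_0^rf$. Integrating $f-f''=2\mu$ over $[-r,r]$ gives $N-V_0=-f'$ almost everywhere. So the integral in (13) equals $\mathcal E(\mu)$ at $V_0$. Any other $V$ with a finite integral has the form $V_0+h$, with $h\in H^1(0,\infty)$ and $h(0)=0$. The cross term is $2\int_0^\infty(fh)'=0$, so the integral increases by $\int_0^\infty(h'^2+h^2)$. This proves (13).

If $N\ge M$, then $(N-V)^2\ge(M-V)_+^2$. So $L_2[\nu]$ is at least the right side of (7). For the reverse inequality, take any $V$ and put

$$
\tilde V(r)=\min\Big\{M(\infty),\ \max_{0\le s\le r}V(s)\Big\}.
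$$

Then $|\tilde V'|\le|V'|$ almost everywhere and $(M-\tilde V)_+\le(M-V)_+$. The function $N=\max(M,\tilde V)$ is nondecreasing and right continuous, and it satisfies (12). Also $N-\tilde V=(M-\tilde V)_+$. Applying (13) to the symmetric measure defined by $N$ completes the proof of (7).

*Part (ii).* Label the covariate values $1,\dots,n$, and let $P_{st}=\int F_2(y\mid t)F_1(dy\mid s)$. Then $p_1(u)=\sum_{s,t}q_sq_tP_{st}$ and $P_{ss}\ge\theta$. Apply Lemma 1 independently in each stratum to obtain $(T_s,a_s,b_s)$. Decrease $a_s$ if necessary so that $a_sb_s=\theta$, which preserves (4). For $s\ne t$, (4) gives $P_{st}\ge E[a_sb_tI(T_t\le T_s)]$. Hence $P_{st}+P_{ts}\ge E\min(a_sb_t,a_tb_s)$, and

$$
p_1(u)\ge\frac\theta2\sum_sq_s^2+E\Big[\frac12\sum_{s,t}q_sq_t\min(a_sb_t,a_tb_s)\Big].
$$

For each realization, (10) identifies the expression in brackets as $J_\chi$ of a pair that equals $(a_s,b_s)$ with probability $q_s$. By Lemma 3 it is at least $L_2(\theta)$. This proves (8).

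Finally let $\lambda=\log(1/\theta)$ and $C=[-\lambda/2,\lambda/2]$. Let $\sigma$ be Lebesgue measure on $C$ plus a unit mass at each endpoint, all divided by $2+\lambda$. Direct integration gives $\int e^{-|z-z'|}d\sigma(z')=2/(2+\lambda)$ for $z\in C$. Let $z_s$ be the quantile of $\sigma$ of order $(s-\frac12)/n$, and let $\sigma_n$ put mass $1/n$ at each $z_s$. The difference $\Delta$ of the two distribution functions vanishes outside $C$ and satisfies $|\Delta|\le1/(2n)$. By (11) and Plancherel's identity,

$$
\mathcal E(\sigma_n)=\frac2{2+\lambda}+\mathcal E(\sigma_n-\sigma)\le\frac2{2+\lambda}+2\int\Delta^2\le\frac2{2+\lambda}+\frac{\lambda}{2n^2}.
$$

Use the responses of the lower model with $n$ equally likely strata, taking $T=s/(n+1)$, $a_s=\sqrt\theta e^{-z_s}$ and $b_s=\sqrt\theta e^{z_s}$ in stratum $s$, and $\varepsilon<1/(2n+2)$. Then $\theta_1\equiv\theta$ and $P_{st}=\theta e^{-|z_s-z_t|}I(t\le s)$. Therefore

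$$
p_1(u)=\frac\theta2\mathcal E(\sigma_n)+\frac\theta{2n}\le L_2(\theta)+\frac\theta{2n}+\frac{\theta\log(1/\theta)}{4n^2}.\qquad\square
$$
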